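\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Binary isotonic regression under label noise:\\ worst-case degrees of freedom and two phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rossellini, Barber, Ren and Soloff showed that the largest number of distinct values in an isotonic fit to $n$ binary labels is $f(n)\sim 3(4\pi^2)^{-1/3}n^{2/3}$. We extend this theorem to noisy labels. Let an arbitrary binary sequence have each entry flipped independently with probability $\eps\le 1/4$. We prove that the worst-case expected number of fitted values is, up to absolute constants, $n^{2/3}$ for $\eps\le n^{-1/2}$, then $n^{2/9}\eps^{-8/9}$ for $n^{-1/2}\le\eps\le n^{-1/5}$, and $(n/\eps)^{1/3}$ for $\eps\ge n^{-1/5}$. When $\eps\sqrt n\to0$, we obtain the sharp expansion $f(n)\{1-(\sqrt2+o(1))\eps\sqrt n\}$.

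The upper bounds hold for all independent labels with success probabilities in $[\eps,1-\eps]$, monotone or not. They also give a calibration guarantee that is valid conditionally on arbitrary covariates.
\end{abstract}

\section{Introduction}

An isotonic regression fit is a step function whose steps are selected by the data. For binary responses it is a standard way to turn classifier scores into probabilities \citep{zadrozny}. The number of steps, called the \emph{degrees of freedom}, measures both the size of the fitted model and its capacity to overfit.

Two kinds of bounds on this number are available. The first kind uses a model for the noise. With i.i.d.\ responses the expected number of steps is $O(\log n)$ \citep{andersen}. With a bounded monotone signal in Gaussian noise of fixed variance it is $O(n^{1/3})$ \citep{meyer}, and the same order occurs for the Grenander estimator \citep{groeneboom}.

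The second kind uses only the fact that the responses are binary. \citet{dimitriadis} proved that there are never more than $3n^{2/3}$ steps. Recently, \citet{rossellini} found the exact maximum, whose leading term is $3(4\pi^2)^{-1/3}n^{2/3}$. Their extremal sequence is built from Farey fractions, like the convex lattice polygons of \citet{jarnik}. They expect the maximum to be far too large for i.i.d.\ data, and conjecture the order $n^{1/3}$ there. This raises a quantitative question: if each label carries a given amount of randomness, by how much can the deterministic bound be improved?

Our first contribution answers this question up to absolute constants, for every noise level $\eps\in[0,1/4]$ and without any shape assumption on the signal. The arithmetic rate $n^{2/3}$ and the Gaussian-type rate $(n/\eps)^{1/3}$ both appear, but they do not meet. Between $\eps=n^{-1/2}$ and $\eps=n^{-1/5}$ there is a third regime, with rate $n^{2/9}\eps^{-8/9}$. It is attained by sequences in which short pieces of the Farey construction are shielded by long runs of ones and zeros.

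Our second contribution is the exact first-order effect of noise on the theorem of \citet{rossellini}. A fraction $(\sqrt2+o(1))\eps\sqrt n$ of the steps is lost, and no choice of the underlying sequence does better. Consequently their leading constant remains sharp if and only if $\eps=o(n^{-1/2})$.

Measuring the worst case after a random perturbation is the idea of smoothed analysis \citep{spielman}. The closest geometric results we know concern convex hulls of independently perturbed points \citep{devillers,calka}, where several regimes also occur. In our problem the points stay on a lattice, and each flip moves all subsequent points. To our knowledge, this problem has not been analyzed before.

\section{Degrees of freedom result}

For $y\in\{0,1\}^n$, let $\iso(y)$ be the Euclidean projection of $y$ onto $\{\theta\in\R^n:\theta_1\le\dots\le\theta_n\}$, and let $\hat k(y)$ count its distinct entries. Theorem~1 of \citet{rossellini} states that
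\begin{equation}\label{eq:source}
f(n):=\max_{y\in\{0,1\}^n}\hat k(y)=c_\star n^{2/3}+\delta_n,\qquad c_\star=\frac{3}{(4\pi^2)^{1/3}},\qquad \delta_n=O(n^{1/3}\log n).
\end{equation}
For $0\le\eps\le1/4$, define
\[
D(n,\eps):=\max_{p\in[\eps,1-\eps]^n}\EE\,\hat k(Y),\qquad Y_i\sim\mathrm{Bernoulli}(p_i)\text{ independently}.
\]
Then $D(n,0)=f(n)$, and $D$ is nonincreasing in $\eps$. The expectation is affine in each $p_i$, so the maximum is attained on $\{\eps,1-\eps\}^n$. Thus $D(n,\eps)$ is also the worst case over fixed sequences whose entries are flipped independently with probability $\eps$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

\begin{theorem}\label{thm:main}
\textnormal{(a)} Uniformly over $n\ge1$ and $0\le\eps\le1/4$,
\[
D(n,\eps)\asymp\Psi(n,\eps):=
\begin{cases}
n^{2/3}, & \eps\le n^{-1/2},\\
n^{2/9}\eps^{-8/9}, & n^{-1/2}\le\eps\le n^{-1/5},\\
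(n/\eps)^{1/3}, & \eps\ge n^{-1/5}.
\end{cases}
\]
\textnormal{(b)} If $n\to\infty$ and $\eps\sqrt n\to0$, then
\[
D(n,\eps)=f(n)\left\{1-(\sqrt2+o(1))\,\eps\sqrt n\right\}
=c_\star n^{2/3}+\delta_n-(\sqrt2\,c_\star+o(1))\,\eps n^{7/6}.
\]
\end{theorem}

\begin{remark}
We have $D(n,\eps_n)\sim c_\star n^{2/3}$ if and only if $\eps_n\sqrt n\to0$. Sufficiency is immediate from (b). For necessity, (b) gives $\lambda_0>0$ and $n_0$ such that $D(n,\lambda/\sqrt n)\le(1-\lambda)f(n)$ for $\lambda\le\lambda_0$ and $n\ge n_0$, and $D$ is monotone in $\eps$.
\end{remark}

\begin{remark}\label{rmk:ties}
The upper bound in (a) also holds for regression on a real covariate with ties, where tied observations must share a fitted value.
\end{remark}

\begin{remark}
The upper bound in \eqref{eq:source} holds for every procedure that averages over its level sets \citep[Remark~2]{rossellini}, but our improvement does not. Consider histogram binning with $b$ bins of size $b$ for each $b\in[Q,2Q]$, so that $n\asymp Q^3$. For each $b$, spread the success probabilities of these bins evenly over $[1/4,3/4]$. Each fraction $a/b\in[1/3,2/3]$ then has $\gtrsim\sqrt b$ independent chances, each of probability $\gtrsim1/\sqrt b$, to be a bin mean. The expected number of distinct values is therefore $\gtrsim n^{2/3}$, even at $\eps=1/4$.
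\end{remark}

\subsection{Proof of Theorem~\ref{thm:main} (and Remark~\ref{rmk:ties})}

The upper bound shows that the jumps of the fit can be covered, on average, by $O((n/\eps)^{1/3})$ intervals of length $1/\eps$. Arithmetic then limits the number of jumps inside these intervals. The lower bound is a construction that saturates both constraints. For (b), we show that every nearly extremal sequence has a locally parabolic convex minorant, and compute the effect of one flip on it.

We first recall some facts. Let $S_t=\sum_{i\le t}y_i$. The entries of $\theta=\iso(y)$ are the slopes of the greatest convex minorant $\Gamma$ of the points $(t,S_t)$, $0\le t\le n$ \citep[Chapter~1]{rwd}. Set $\theta_0=-\infty$ and $\theta_{n+1}=\infty$. Call $t$ a \emph{knot} if $\theta_t<\theta_{t+1}$, and call $(u,v]$ a \emph{block} if $u<v$ are consecutive knots. The following are standard consequences of this description.
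\begin{itemize}
\item[(F1)] The smallest and largest minimizers of $t\mapsto S_t-\alpha t$ are knots. They differ exactly when $\alpha$ is a fitted value, and $t$ is the unique minimizer exactly when $\theta_t<\alpha<\theta_{t+1}$.
\item[(F2)] Cut $y$ into intervals and fit each one separately. If the concatenated fits are nondecreasing, they equal $\iso(y)$. This always happens when the cuts are at knots. Also, $\theta_1$ is the smallest mean of an initial segment of $y$, and $\theta_n$ is the largest mean of a final segment.
\end{itemize}
For a finite set of reduced fractions $a/b\in[0,1]$, its \emph{Farey word} is the concatenation of the words $1^a0^{b-a}$ in increasing order of $a/b$. By (F2), the fitted values of this word are exactly the given fractions. This is the construction of \citet{rossellini}.

We also need a classical estimate for convex lattice chains. Suppose that $q+1$ blocks have total length $L$, and that their values lie in an interval of length $R$. Then
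\begin{equation}\label{eq:lattice}
q\le(RL^2)^{1/3}.
\end{equation}
Indeed, let $\ell_0,\dots,\ell_q$ be their lengths in order. Successive values differ by at least $1/(\ell_{j-1}\ell_j)\ge4/(\ell_{j-1}+\ell_j)^2$, and Jensen's inequality gives $R\ge q^3/L^2$.

\begin{proof}[Proof of part (a)]
\textbf{Upper bound.} By \eqref{eq:lattice} we have $\hat k\le1+n^{2/3}$, so assume $\eps\ge n^{-1/2}$. Fix $p\in[\eps,1-\eps]^n$. Let $\Pi(d)$ be the largest size of a set of knots of $Y$ whose pairwise distances are at least $d$. The key lemma, proved in Appendix~\ref{app:key}, compares two successive scales.

\begin{lemma}\label{lem:key}
For every integer $m\ge1$,
\[
\EE\,\Pi(2m)\le\Big(1+\frac{13}{\sqrt{\eps m}}\Big)\EE\,\Pi(4m)+30\sqrt{m/\eps}.
\]
\end{lemma}

Put $m_j=2^j\lceil1/\eps\rceil$, and let $J\ge0$ be the first index with $m_J\ge(\eps n^2)^{1/3}$. Since $1/\eps\le(\eps n^2)^{1/3}$, we have $m_J\le2(\eps n^2)^{1/3}$. The product $\prod_{j\ge0}(1+13\cdot2^{-j/2})$ is finite, and $\Pi(2m_J)\le1+n/m_J$. Iterating the lemma therefore gives
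\begin{equation}\label{eq:packing}
\EE\,\Pi(2m_0)\lesssim1+\frac n{m_J}+\sum_{j<J}\sqrt{m_j/\eps}\lesssim(n/\eps)^{1/3}.
\end{equation}

Write $\Pi=\Pi(2m_0)$ and fix a set of knots attaining it. At most $\Pi$ blocks have length at least $2m_0$, since their left endpoints are $2m_0$-separated. By maximality, every shorter block lies in $(t-2m_0,t+4m_0)$ for some $t$ in the fixed set. The shorter blocks thus have total length at most $6m_0\Pi$, and \eqref{eq:lattice} gives
\[
\hat k(Y)\le\Pi+1+(6m_0\Pi)^{2/3}.
\]
By Jensen's inequality and \eqref{eq:packing},
\[
\EE\,\hat k(Y)\lesssim(n/\eps)^{1/3}+n^{2/9}\eps^{-8/9}\le2\Psi(n,\eps).
\]
With tied covariates, the fit is obtained by keeping only those points $(t,S_t)$ for which $t=0$ or $t$ ends a group of ties. This argument and the proof of Lemma~\ref{lem:key} are unchanged when all minima are restricted to such $t$. This proves Remark~\ref{rmk:ties}.

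\medskip\noindent
\textbf{Lower bound.} Since $D\ge1$ and $\Psi\le n^{2/3}$, we may take $n$ large. By monotonicity in $\eps$, we may also take $\eps\ge n^{-1/2}$. The next lemma, proved in Appendix~\ref{app:other}, says that short words with well-separated fitted values can be protected from the noise. We set $\hat k=0$ for the empty word.

\begin{lemma}\label{lem:protect}
Let $n^{-1/2}\le\eps\le1/4$ and $\gamma=20(\eps/n)^{1/3}$. Let $M\ge1$ and $1/3\le\beta_0<\dots<\beta_M\le2/3$, with $\beta_j-\beta_{j-1}\ge2\gamma$. For $1\le j\le M$, let $z_j$ be a binary word of length at most $1/\eps$, possibly empty, whose fitted values lie in $[\beta_{j-1}+\gamma,\beta_j-\gamma]$. Then
\[
D(n,\eps)\ge2^{-8}\sum_{j=1}^M\big(1+\hat k(z_j)\big).
\]
\end{lemma}

Taking $M=\lfloor1/(6\gamma)\rfloor$ empty words gives $D(n,\eps)\gtrsim(n/\eps)^{1/3}$.

Now suppose $\eps\le n^{-1/5}$, which implies $\gamma\ge\eps^2$. Set
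\[
Q=\big\lfloor\tfrac12(\gamma\eps)^{-1/3}\big\rfloor,\qquad s=\lceil2\gamma Q^2\rceil.
\]
Then $sQ\le2\gamma Q^3+Q\le1/(4\eps)+1/(2\eps)\le1/\eps$. List in increasing order the reduced fractions in $[2/5,3/5]$ with denominator at most $Q$. They are $Q^{-2}$-separated. Since $Q\gtrsim n^{1/9}$ is large and Farey fractions are equidistributed, there are $\gtrsim Q^2$ of them.

Split the list into consecutive groups of size $s$, the last possibly smaller, and keep the odd-numbered groups. At least half of the fractions are kept, and the gaps between kept groups are at least $s/Q^2\ge2\gamma$. Let $z_1,\dots,z_M$ be the Farey words of the kept groups; each has length at most $sQ\le1/\eps$. Take $\beta_0=1/3$, $\beta_M=2/3$, and the other $\beta_j$ at the midpoints of the gaps. As $\gamma\le1/15$ for large $n$, Lemma~\ref{lem:protect} applies and gives
\[
D(n,\eps)\gtrsim Q^2\asymp(\gamma\eps)^{-2/3}\asymp n^{2/9}\eps^{-8/9}.\qedhere
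\]
\end{proof}

\begin{proof}[Proof of part (b)]
Write $f=f(n)$ and $\lambda=\eps\sqrt n$. We use the extremal sequence from the proof of \citet[Theorem~1]{rossellini}. List the reduced fractions in $[0,1]$ by increasing denominator. Let $F$ be the longest initial part of this list whose denominators sum to at most $n$, and let $K$ be the next denominator in the list. Then $f=|F|$ and $K\asymp n^{1/3}$. Let $y^\star$ be the Farey word of $F$, padded to length $n$ with fewer than $K$ ones. Its $f$ blocks have length at most $K$, and its fitted values are $K^{-2}$-separated.

For a binary sequence $y$ and an interval $J$, let $N_y(J)$ be the number of blocks with value in $J$, and let $L_y(J)$ be their total length. Fix a small $\eta>0$. Call a block with value $a$ \emph{regular} if
\begin{equation}\label{eq:regular}
\big|L_y(J)-n|J|\big|\le\eta\sqrt n
\quad\text{and}\quad
\big|N_y(J)-f|J|\big|\le\frac{\eta f}{\sqrt n}
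\quad\text{for all intervals }J\subseteq\Big[a-\frac4{\sqrt n},a+\frac4{\sqrt n}\Big].
\end{equation}
Call an index regular if its block is regular.

Suppose $(u,v]$ is regular with value $a$. Taking $J$ to be a point shows that every block with value within $4/\sqrt n$ of $a$ has length at most $\eta\sqrt n$. For an integer $t=u+x\sqrt n$ with $0<x\le3$, \eqref{eq:regular} gives $t\le n$ and $\theta_t\le a+4/\sqrt n$. Moreover, $L_y([a,\theta_t))<t-u\le L_y([a,\theta_t])$. Hence, for large $n$,
\begin{equation}\label{eq:parabola}
\theta_t-a=\frac{x+O(\eta)}{\sqrt n},\qquad
\Gamma(t)-S_u-a(t-u)=\frac{x^2}2+O(\eta),
\end{equation}
where the second estimate follows by summing the first. The mirror image of \eqref{eq:parabola} holds on the left. The next two lemmas are proved in Appendix~\ref{app:other}.

\begin{lemma}\label{lem:stable}
Fix $\eta>0$. If $y=y^{(n)}\in\{0,1\}^n$ satisfies $\hat k(y)/f(n)\to1$, then all but $o(n)$ indices and all but $o(f)$ blocks are regular.
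\end{lemma}

\begin{lemma}\label{lem:flip}
Let $\eta$ be small and $n\ge n_0(\eta)$. Let $i$ be regular for $z\in\{0,1\}^n$, and obtain $z'$ by flipping entry $i$. Then $z$ and $z'$ have common knots $u<i\le w$ with $w-u\le2\sqrt n$, and
\[
\hat k(z)-\hat k(z')\ge\big(\sqrt2-O(\eta^{2/3})\big)f/\sqrt n.
\]
\end{lemma}

\noindent
\textbf{Lower bound.} Obtain $Y$ by flipping the entries of $y^\star$ independently with probability $\eps$. Fix a block $(u,v]$ of $y^\star$ with value $a$, and put $Z_t=S_t-S_u-a(t-u)$, computed from $y^\star$. The bounds on block lengths and spacings give $\theta_{v+j}-a\ge j/K^3$. Therefore $Z_{v+d}\ge d^2/(Cn)$ for an absolute constant $C$, and likewise $Z_{u-d}\ge d^2/(Cn)$. By (F1), $a$ remains a fitted value of $Y$ unless one of the following occurs:
\begin{itemize}
\item[(i)] an entry in $(u,v]$ is flipped;
\item[(ii)] for some $d$, more than $Z_{v+d}$ of the ones in $(v,v+d]$ are flipped;
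\item[(iii)] for some $d$, more than $Z_{u-d}$ of the zeros in $(u-d,u]$ are flipped.
\end{itemize}
Event (i) has probability at most $\eps K=o(\lambda)$. If (ii) occurs with $r$ flipped ones, they all lie within distance $\sqrt{Crn}$ of $v$. This has probability at most $(\lambda\sqrt{Cr})^r/r!$. The sum of these bounds over $r\ge1$ is $O(\lambda)$, and the sum over $r\ge2$ is $O(\lambda^2)$. The same holds for (iii). In particular, each fitted value is lost with probability $O(\lambda)$.

For a regular block we can evaluate the case $r=1$ more precisely. It requires $Z_{v+d}<1$, so \eqref{eq:parabola} and the convexity of $\Gamma$ force $d\le d_0$, where $d_0=(\sqrt2+O(\eta))\sqrt n$. Since $0\le S_t-\Gamma(t)\le K$, the number of ones in $(v,v+d_0]$ is $ad_0+O(K)$. Thus (ii) has probability at most $(a\sqrt2+O(\eta)+o(1))\lambda$. The same bound holds for (iii) with $1-a$ in place of $a$. By Lemma~\ref{lem:stable}, only $o(f)$ blocks are irregular. Summing over blocks and then letting $\eta\to0$ gives
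\begin{equation}\label{eq:lower}
D(n,\eps)\ge f\{1-(\sqrt2+o(1))\lambda\}.
\end{equation}

\medskip\noindent
\textbf{Upper bound.} Now let $y$ be a sequence whose noisy version $Y$ attains $D(n,\eps)$. Since $\hat k\le f$, \eqref{eq:lower} and Markov's inequality give $\hat k(Y)\ge(1-\sqrt\lambda)f$ with probability $1-o(1)$. Apply Lemma~\ref{lem:stable}, for each $n$, to the sequence with this property that has the fewest regular indices. It follows that $Y$ has $(1-o(1))n$ regular indices in expectation.

Let $Y^{[i]}$ be $Y$ with entry $i$ reset to $y_i$. Let $H_i$ be the event that $i$ is regular for $Y^{[i]}$ and that no other entry within distance $5\sqrt n$ of $i$ is flipped. This event is independent of $Y_i$, and
\[
\PP(H_i)\ge\PP(i\text{ is regular for }Y)-\eps(10\sqrt n+1).
\]
Hence the set $I=\{i:Y_i\ne y_i\text{ and }H_i\text{ holds}\}$ satisfies $\EE|I|\ge(1-o(1))\eps n$.

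For each $i\in I$, apply Lemma~\ref{lem:flip} with $z=Y^{[i]}$ and $z'=Y$. The resulting intervals $(u_i,w_i]$ are disjoint and nonadjacent. By (F2), $\iso(Y^{[i]})$ and $\iso(Y)$ agree outside $(u_i,w_i]$. Let $Y^\circ$ be $Y$ with all entries in $I$ reset. The vector equal to $\iso(Y^{[i]})$ on each $(u_i,w_i]$, and to $\iso(Y)$ elsewhere, is nondecreasing and jumps at every $u_i$ and $w_i$. By (F2) it equals $\iso(Y^\circ)$. The gains from the separate resets therefore add up:
\[
f-\hat k(Y)\ge\hat k(Y^\circ)-\hat k(Y)=\sum_{i\in I}\big(\hat k(Y^{[i]})-\hat k(Y)\big)\ge|I|\big(\sqrt2-O(\eta^{2/3})\big)\frac f{\sqrt n}.
\]
Taking expectations and letting $\eta\to0$ gives the bound matching \eqref{eq:lower}.
\end{proof}

\section{Consequences for calibration}

\citet[Theorem~2]{rossellini} bound calibration error by combining a count of the blocks with concentration over intervals. Their argument, applied with Theorem~\ref{thm:main}, gives a guarantee for forecasts that need not be independent or identically distributed.

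Let $X_1,\dots,X_n\in\R$ be arbitrary forecasts. Suppose that, given the forecasts, the labels $Y_i$ are independent with means $p_i$. Draw a test point by choosing an index $i$ uniformly and pairing $X_i$ with a fresh $\mathrm{Bernoulli}(p_i)$ label. The expected calibration error of the isotonic fit at this test point is
\[
\Delta_n=\frac1n\sum_{\text{blocks }B}\Big|\sum_{i\in B}(Y_i-p_i)\Big|.
\]

\begin{corollary}\label{cor:cal}
If $0\le\eps\le1/4$ and $p_i\in[\eps,1-\eps]$ for all $i$, then
\[
\EE[\Delta_n\mid X_1,\dots,X_n]\lesssim\sqrt{\frac{\Psi(n,\eps)\log(2n)}n}.
\]
\end{corollary}

\begin{proof}
Condition on the forecasts and sort them. Let $V$ be the maximum of $|B|^{-1}\{\sum_{i\in B}(Y_i-p_i)\}^2$ over intervals $B$ of indices. Hoeffding's inequality gives $\PP(V>x)\le2n^2e^{-2x}$, so $\EE V\lesssim\log(2n)$. By Cauchy--Schwarz over the blocks, $\Delta_n\le(V\hat k/n)^{1/2}$. Hence $\EE\Delta_n\le(\EE V\cdot\EE\hat k/n)^{1/2}$, and Remark~\ref{rmk:ties} bounds $\EE\hat k$.
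\end{proof}

\subsection{Comparison with earlier calibration bounds}

For fixed $\eps>0$, Corollary~\ref{cor:cal} gives the rate $n^{-1/3}\sqrt{\log n}$, whereas using \eqref{eq:source} gives $n^{-1/6}\sqrt{\log n}$. The latter is the rate in \citet[Theorem~2]{rossellini}. Neither result contains the other. Theirs uses i.i.d.\ data and a new covariate, and needs no noise condition. Ours is conditional on the design. We do not claim that the corollary is optimal.

\section{Discussion}

Theorem~\ref{thm:main} gives a sharp constant only when $\eps\sqrt n\to0$. It would be interesting to know whether $D(n,\lambda/\sqrt n)/f(n)$ converges for fixed $\lambda>0$, and at what point shielded words overtake the Farey word. The constants in the other two regimes also remain to be found.

Our bounds concern expectations. The proof of Lemma~\ref{lem:key} treats one interval at a time, and exponential tail bounds seem to require joint control of many intervals.

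Finally, for fixed $\eps$ our upper bound has the order $n^{1/3}$ conjectured for i.i.d.\ data by \citet{rossellini}. It holds for every design and makes no use of randomness in the covariates. Under a random design one should expect a weaker dependence on $\eps$, since random sampling would disturb the exact patterns used in our lower bounds.

\appendix

\section{Proof of key lemma}\label{app:key}

As in the isolation lemma of \citet{mvv}, we condition on most of the randomness and ask which values of the remainder produce a tie between two minima.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $g$ range over the multiples of $m$ in $[0,n-m]$. Put $W_g=[g-m,g+4m]$, and let $E_g$ be the event that both $[g-m,g]$ and $[g+m,g+4m]$ contain a knot.

Take a largest $2m$-separated set of knots, and delete each point $v$ whose predecessor $u$ in this set satisfies $v-u<4m$. The remaining set is $4m$-separated. For each deleted point, $E_g$ holds with $g$ the least multiple of $m$ that is at least $u$. These values of $g$ are distinct, since $u\le g<v$. Thus
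\begin{equation}\label{eq:scales}
\Pi(2m)\le\Pi(4m)+\sum_g\mathbf 1_{E_g}.
\end{equation}

Fix $g$, and consider minimizing $S_t-\alpha t$ separately over the left part $t\le g$ and the right part $t\ge g+m$. Let $A_g$ be the set of $\alpha\in[0,1]$ for which all minimizers of both problems lie in $W_g$. Minimizers move to the right as $\alpha$ increases, so $A_g$ is an interval, possibly empty. It depends only on the labels outside $(g,g+m]$. With $T=S_{g+m}-S_g$, write
\begin{equation}\label{eq:tie}
\min_{t\ge g+m}(S_t-\alpha t)-\min_{t\le g}(S_t-\alpha t)=T-\psi(\alpha).
\end{equation}
The function $\psi$ also depends only on the labels outside $(g,g+m]$. It is continuous and piecewise linear, and its slope is the distance between the two minimizers. On $A_g$ it is therefore $5m$-Lipschitz.

Since $S_t$ is nondecreasing and $S_t-t$ is nonincreasing, the quantity \eqref{eq:tie} is nonnegative at $\alpha=0$ and nonpositive at $\alpha=1$. It thus vanishes at some $\alpha_0\in[0,1]$. We claim that $\alpha_0\in A_g$ on $E_g$. Let $s$ and $s'$ be any left and right minimizers at $\alpha_0$. All points $(t,S_t)$ in either part lie on or above the line through $(s,S_s)$ and $(s',S_{s'})$. So no such $t$ strictly between $s$ and $s'$ is a knot. On $E_g$ this forces $s\ge g-m$ and $s'\le g+4m$, as claimed.

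Consequently $E_g$ implies $T\in\psi(A_g)$. The set $\psi(A_g)$ is independent of $T$ and contains at most $\ind{A_g\ne\emptyset}+5m|A_g|$ integers. Next, $|\EE e^{\mathrm ixY_j}|^2=1-4p_j(1-p_j)\sin^2(x/2)$ and $p_j(1-p_j)\ge\eps/2$. Fourier inversion gives
\[
\max_s\PP(T=s)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\eps mx^2/\pi^2}\,dx\le\frac1{\sqrt{\eps m}}.
\]
It follows that
\begin{equation}\label{eq:Eg}
\PP(E_g)\le\frac1{\sqrt{\eps m}}\,\EE\big[\ind{A_g\ne\emptyset}+5m|A_g|\big].
\end{equation}

It remains to sum over $g$. If $\alpha\in A_g$, then every global minimizer of $S_t-\alpha t$ lies in $W_g$, \emph{whatever the labels in $(g,g+m]$ are}. Indeed, a global minimizer either solves one of the two partial problems or lies in $(g,g+m)$. Each point belongs to at most $6$ windows $W_g$, so $\sum_g|A_g|\le6$.

By the same observation and (F1), $W_g$ contains a knot whenever $A_g\ne\emptyset$. Every knot is at distance less than $4m$ from some point $t$ of a largest $4m$-separated set of knots, and at most $13$ windows meet $(t-4m,t+4m)$. Hence $\sum_g\ind{A_g\ne\emptyset}\le13\,\Pi(4m)$. Combining these two sums with \eqref{eq:scales} and \eqref{eq:Eg} proves the lemma.
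\end{proof}

\section{Other supporting lemmas}\label{app:other}

\begin{proof}[Proof of Lemma~\ref{lem:protect}]
Let $\ell=\lfloor\gamma n\rfloor$. Since $\eps\gamma n=20(\eps^4n^2)^{1/3}\ge20$, we have $\ell\ge\gamma n/2$, and so
\[
\eps\ell\ge10,\qquad\gamma^2\ell\ge4000\,\eps,\qquad\ell\ge\gamma\ell\ge200.
\]
For $0\le j\le M$, let the \emph{spacer} $\sigma_j$ be a vector of length $\ell$ and average $\beta_j$ of the form
\[
(1-\eps,\dots,1-\eps,\,x_j,\,\eps,\dots,\eps),\qquad x_j\in[\eps,1-\eps].
\]
Because $(1/3-\eps)/(1-2\eps)\ge1/6$, each of its two constant runs has length at least $\ell/6-1\ge\ell/7$. Let $\tilde z_j$ be $z_j$ with $0$ replaced by $\eps$ and $1$ by $1-\eps$. The concatenation $\sigma_0\tilde z_1\sigma_1\cdots\tilde z_M\sigma_M$ has length at most $3M\ell\le n/2$, as $M\le1/(6\gamma)$. Pad it on the right with entries $1-\eps$ to obtain $p\in[\eps,1-\eps]^n$.

Fix $j$, and let $\tilde z_j$ occupy $(u,v]$, with $u=v$ for an empty word. Consider the three independent events
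\begin{align*}
\mathcal C&=\{Y\text{ equals }z_j\text{ on }(u,v]\},\\
\mathcal R&=\{S_{v+d}-S_v>(\beta_j-\gamma)d\text{ for }1\le d\le n-v\},\\
\mathcal L&=\{S_u-S_{u-d}<(\beta_{j-1}+\gamma)d\text{ for }1\le d\le u\}.
\end{align*}
On their intersection, (F2) shows that $Y$ has $1+\hat k(z_j)$ knots in $[u,v]$. These knots lie strictly between $0$ and $n$, and are distinct for different $j$. Also $\PP(\mathcal C)\ge(1-\eps)^{1/\eps}\ge1/4$. It suffices to prove $\PP(\mathcal R)\ge1/8$, since the same argument applies to $\mathcal L$ after reversing the order and exchanging zeros and ones.

For $d<\ell/7$, the labels involved are i.i.d.\ $\mathrm{Bernoulli}(1-\eps)$. A violation requires the running proportion of zeros to reach $1/3$. These proportions form a reverse martingale with mean $\eps$, so Doob's inequality bounds the probability by $3\eps\le3/4$.

Now let $d\ge\ell/7$. To the right of $v$, every initial segment of a spacer, of a word $z_{j'}$, or of the padding has average at least $\beta_j$; for the words this follows from (F2). Passing from $z_{j'}$ to $\tilde z_{j'}$ lowers any partial sum by at most $1$, and $(v,v+d]$ meets at most $d/\ell$ words. Therefore
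\[
\EE(S_{v+d}-S_v)\ge\beta_jd-d/\ell\ge(\beta_j-\gamma/2)d,
\qquad
\mathrm{Var}(S_{v+d}-S_v)\le\eps d+\tfrac14(d/\ell+1)\le3\eps d.
\]
For $x\ge\ell/7$, Kolmogorov's inequality bounds the probability of a violation with $d\in[x,2x)$ by $6\eps x/(\gamma x/2)^2=24\eps/(\gamma^2x)$. Summing over $x=2^i\ell/7$, $i\ge0$, gives $336\eps/(\gamma^2\ell)<1/8$. Hence $\PP(\mathcal R)\ge1-3/4-1/8=1/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
We first show that $y$ uses almost every fraction in $F$. Write $b(r)$ for the reduced denominator of $r$. A block with value $r$ has length at least $b(r)$. Also $b(r)\le K$ for $r\in F$, and $b(r)\ge K$ otherwise. Hence
\[
\hat k(y)=\frac nK+\sum_{\text{blocks }B}\Big(1-\frac{|B|}K\Big)
\le\frac nK+\sum_{r\in F\text{ fitted}}\Big(1-\frac{b(r)}K\Big).
\]
Since $n-\sum_{r\in F}b(r)<K$, this implies
\[
\sum_{r\in F\text{ not fitted}}\Big(1-\frac{b(r)}K\Big)\le f+1-\hat k(y)=o(K^2).
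\]
For each fixed $\delta>0$, only $o(K^2)$ fractions with denominator at most $(1-\delta)K$ can therefore be missing. At most $(\delta K+1)K$ fractions have denominator in $((1-\delta)K,K]$. So only $o(K^2)$ fractions with denominator at most $K$ are missing.

For $w\in\{0,1\}$, let $\nu_w$ be the measure giving mass $b(r)^w$ to each fraction $r\in[0,1)$ with $b(r)\le K$. The total masses are $\|\nu_0\|=f+O(K)$ and $\|\nu_1\|=n+O(K^2)$. Away from the missing fractions we have $N_y\ge\nu_0$ and $L_y\ge\nu_1$. Since $N_y$ has mass at most $f$ and $L_y$ has mass $n$, we obtain, in total variation,
\begin{equation}\label{eq:tv}
\|N_y-\nu_0\|=o(f),\qquad\|L_y-\nu_1\|=o(n).
\end{equation}

Next we show that $\nu_w$ is nearly uniform on most short intervals, by a Fourier argument in the manner of \citet{franel}. Regard $\nu_w$ as a measure on $\R/\mathbb Z$. The formula for Ramanujan sums \citep[Theorem~271]{hw} gives, for $j\ge1$,
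\[
|\hat\nu_w(j)|=\Big|\sum_{b\le K}b^w\sum_{d\mid\gcd(b,j)}d\,\mu(b/d)\Big|\le K^{w+1}\tau(j),
\]
where $\mu$ is the M\"obius function and $\tau(j)\lesssim j^{1/20}$ counts the divisors of $j$. Fix $0<\delta\le\min(1,\eta/12)$ and let $h=\delta/\sqrt n$. By Parseval's identity,
\[
\int_0^1\Big(\frac{\nu_w([x,x+h))}{h\|\nu_w\|}-1\Big)^2dx
\lesssim\frac1{K^2h^2}\sum_{j\ge1}\tau(j)^2\min(h,1/j)^2
\lesssim K^{-2}h^{-11/10}\to0.
\]
Average over translates of a grid of mesh $h$, and use Markov's inequality together with \eqref{eq:tv}. This yields a grid in which all but $o(1/h)$ of the cells $J\subseteq[0,1)$ are \emph{good}, meaning that
\[
|L_y(J)-nh|\le\delta nh\qquad\text{and}\qquad|N_y(J)-fh|\le\delta fh.
\]

Since $\delta$ is fixed, all but $o(1/h)$ of these cells have only good cells within distance $5/\sqrt n$. Any block whose value lies in such a cell satisfies \eqref{eq:regular}: approximating an interval from inside and outside by cells gives errors at most $12\delta\sqrt n$ and $12\delta f/\sqrt n$. These cells account for at least $(1-\delta-o(1))n$ indices and at least $(1-\delta-o(1))f$ blocks. Letting $\delta\to0$ completes the proof.
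\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flip}]
Reversing the order and exchanging zeros and ones preserves regularity, so assume $z_i=0$. Let $S$ and $\theta$ refer to $z$. The partial sums of $z'$ are $S'_t=S_t+\ind{t\ge i}$. Let $(u,v]$ be the block of $z$ containing $i$, and let $a$ be its value. By (F1), $u$ remains a knot of $z'$, since only points to its right are raised. Also, if $t\ge i$ is the unique minimizer of $S'_s-\alpha s$, then it is the unique minimizer of $S_s-\alpha s$. So every knot $t\ge i$ of $z'$ is a knot of $z$, witnessed by the same $\alpha$.

Let $t=u+x\sqrt n\ge i$ be a knot of $z$ with $x\le2$, and let $\theta_t<\alpha<\theta_{t+1}$. Then $\alpha>a$, and \eqref{eq:parabola} gives $\alpha-a=(x+O(\eta))/\sqrt n$. Put
\[
G(s)=S'_s-S_u-\alpha(s-u).
\]
Among $s\ge i$, the unique minimizer of $G$ is $t$. By \eqref{eq:parabola},
\[
G(t)=1+\frac{x^2}2-x^2+O(\eta)=1-\frac{x^2}2+O(\eta).
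\]
Among $s<i$, we have $G(u)=0$ and $G(s)\ge-(\alpha-a)(v-u)\ge-O(\eta)$. Thus there is an absolute constant $C_1$ such that $t$ is the unique global minimizer of $G$ when $x\ge\sqrt2+C_1\eta$, and is not a minimizer when $x\le\sqrt2-C_1\eta$.

The knots of $z$ in this range are at most $\eta\sqrt n$ apart. Hence the first knot $w\ge i$ of $z'$ is a common knot, and
\[
w-u=(\sqrt2+O(\eta))\sqrt n\le2\sqrt n.
\]
By (F2), the two fits agree outside $(u,w]$. Inside $(u,w]$, the sequence $z$ has $N_z([a,\theta_w])=(\sqrt2+O(\eta))f/\sqrt n$ blocks, by \eqref{eq:regular} and \eqref{eq:parabola}.

In the same interval, $z'$ has one block containing $[i,w]$. Its other blocks lie in $(u,i)$, so their total length is at most $\eta\sqrt n$. Their values are at least $a$ by (F2), and at most $\theta_{w+1}\le a+2/\sqrt n$. By \eqref{eq:lattice}, $z'$ has at most $2+(2\eta^2\sqrt n)^{1/3}$ blocks in $(u,w]$. Since $f/\sqrt n\asymp n^{1/6}$, this is $O(\eta^{2/3})f/\sqrt n$ for large $n$, and the lemma follows.
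\end{proof}

\end{document}
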